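# The Integrality Gap of the Lifted Cycle Polytope in Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variational inference solves a relaxation of the maximum a posteriori (MAP) problem with one variable per orbit of a symmetry group, so its cost is governed by the orbits rather than by the ground model. We ask whether the same is true of its accuracy. For binary pairwise models, we study the integrality gap $\alpha$ of the cycle relaxation. This is the least number such that, for all symmetric parameters, cycle constraints remove at least a $1/\alpha$ fraction of the difference between the local bound and the MAP value. The known bounds grow with the number of ground variables. For a pairwise Markov Logic Network whose ground atoms form $t$ renaming orbits, we prove $\alpha=O(\log 2t)$ at every domain size, and we show that this is tight in the worst case. Adding a semidefinite constraint improves the bound to $O(\sqrt{\log 2t})$. For arbitrary groups, the lifted graph does not bound $\alpha$ at all, but the lifted graphs fixing one node do. If every node stabilizer splits each of the $t$ node orbits into at most $r$ parts, then $\alpha=O(r+\log 2t)$, while the worst case is $\Omega(\sqrt r+\log 2t)$.

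## 1 Introduction

A standard approach to MAP inference is to optimize over the local polytope and then tighten it with cycle constraints [5, 21]. Bui, Huynh and Riedel [7] showed that both linear programs (LPs) can be *lifted*: when a group of automorphisms preserves the model, one variable per orbit suffices. For a Markov Logic Network (MLN) [20], the size of the resulting programs is bounded independently of the domain size. Later work lifted further relaxations [3, 8, 18].

Lifting leaves the value of a relaxation unchanged, and the available worst-case guarantees for that value refer to the ground model. On $N$ binary variables, LP rounding approximates the minimum cost within $O(\log N)$ when only agreements and disagreements are penalized [13], and within $O(\log N\log\log N)$ for general nonnegative pairwise costs [14, 11]. Semidefinite programming achieves $O(\sqrt{\log N})$ [1]. All these bounds deteriorate as the domain of an MLN grows, although the lifted program stays the same size. Other results give exactness under restrictions on the signed graph [23], additive comparisons between domain sizes [15], or bounds for sparsest cut on abelian Cayley graphs [22].

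In this work, we ask whether the *accuracy* of the lifted cycle relaxation is also controlled by its orbits. Let $z_L\ge z_C\ge z_M$ be the local bound, the cycle bound and the MAP value. The experiments in [7] compare these three numbers, and on a model with repulsion they find $z_C$ substantially below $z_L$. We look for the least $\alpha$ such that, for all symmetric parameters,

$$z_L-z_M\le\alpha\,(z_L-z_C). \tag{1}$$

The two lifted LPs then confine the MAP value to the interval $[z_L-\alpha(z_L-z_C),\,z_C]$. The qualitative fact that $z_C=z_L$ forces $z_L=z_M$ is classical [6]. Throughout, variables are binary and features are unary or pairwise, as in the treatment of cycle constraints in [7].

The paper has three parts. In the first, we reduce (1) to finding random sets of literals that are far from their negations. We use this to bound $\alpha$ for an arbitrary group in terms of the *lifted graphs fixing a node*, which [7] introduced in order to separate cycle constraints (Theorem 2).

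In the second part, we prove our main result. For a pairwise MLN, $\alpha$ is at most logarithmic in the number of nodes of the *lifted* graph, whatever the domain size (Theorem 3). The same argument gives the square root of this bound for a semidefinite tightening (Theorem 4). Thus the logarithmic and square-root-logarithmic guarantees for ground models hold with the number of atoms replaced by the number of their orbits.

In the third part, we prove lower bounds (Theorem 5). The logarithmic bound is tight for every choice of predicates, constants and domain. It is also special to MLNs. For general groups, $\alpha$ is unbounded with a single node orbit, and it can be polynomial in the size of the lifted graph fixing a node.

Several tools are borrowed. The rounding in Section 4 adapts that of Agarwal et al. [1]. The first stage of the partition in Section 5 is due to Călinescu et al. [9], with an analysis in the style of [17]. Random coloring goes back to color-coding [2]. The lower bounds use known graphs: graphs of large girth, as in [19], and graphs of Frankl–Rödl type, as in [12, 10]. What is new is the use of symmetry to remove the dependence on $N$ (Lemmas 2–4), and the resulting bounds in terms of orbits.

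## 2 Background on Lifted Polytopes

Let $\mathcal G=(V,E)$ be a graph with a binary variable $x_v$ at each of its $N$ nodes. A *literal* $a=(v,s)$ is the event $x_v=s$, and its negation is $\neg a=(v,1-s)$. Two literals are *adjacent* if their nodes are. A pseudo-marginal $\tau$ has a coordinate $\tau(a)$ for each literal, and a coordinate $\tau(a,b)=\tau(b,a)$ for each adjacent pair. The polytope LOCAL is defined by

$$\tau\ge0,\qquad \tau(a)+\tau(\neg a)=1,\qquad \tau(a,b)+\tau(a,\neg b)=\tau(a).$$

The marginal polytope $\mathcal M$ consists of the vectors that are marginals of a distribution on $\{0,1\}^V$. For an edge $e$, let $cut(e)$ and $nocut(e)=1-cut(e)$ be the pseudo-probabilities that its two variables differ and agree. The polytope CYCLE adds to LOCAL the constraints

$$\sum_{e\in F}nocut(e)+\sum_{e\in C\setminus F}cut(e)\ge1 \tag{2}$$

for every cycle $C$ and every $F\subseteq C$ of odd size. We have $\mathcal M\subseteq\mathrm{CYCLE}\subseteq\mathrm{LOCAL}$.

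The *mirror graph* has the literals as its nodes, and joins adjacent literals by an edge of length

$$\ell(a,b)=\tau(a,\neg b)+\tau(\neg a,b).$$

Let $d_\tau$ be its shortest-path distance. This is a pseudo-metric (we allow the value $\infty$) with $d_\tau(\neg a,\neg b)=d_\tau(a,b)$. For $\tau\in\mathrm{CYCLE}$,

$$d_\tau(a,\neg a)\ge1\quad\text{for every literal }a. \tag{3}$$

Indeed, a walk from $a$ to $\neg a$ projects to a closed walk in $\mathcal G$ with an odd number of value-changing steps. Such steps have length $nocut$, and the others have length $cut$. The closed walk splits into cycles and twice-traversed edges, one of which has an odd number of value-changing steps. That piece has length at least 1, by (2) or by $cut+nocut=1$.

Now let $\mathbb A$ be a group of automorphisms of $\mathcal G$, such as the lifting group of [7] or one of its subgroups. It acts on literals by moving the node and keeping the value. The $\mathbb A$-invariant points of the three polytopes form the *lifted* polytopes $\mathcal M_\varphi$, $\mathrm{CYCLE}_\varphi$ and $\mathrm{LOCAL}_\varphi$. For an invariant parameter vector $\theta$, let $z_M,z_C,z_L$ be the maxima of $\langle\theta,\cdot\rangle$ over them. Averaging over $\mathbb A$ shows that these equal the ground maxima [7, Theorems 6 and 7].

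The nodes of the lifted graph $\bar{\mathcal G}$ are the node orbits of $\mathbb A$. The nodes of $\bar{\mathcal G}[i]$, the lifted graph fixing $i$, are the node orbits of the stabilizer $\mathbb A_i$. We use two parameters:

- $t$ is the number of node orbits of $\mathbb A$;
- $r$ is the largest number of orbits into which a stabilizer $\mathbb A_i$ splits a single node orbit of $\mathbb A$.

Both are at most the number of nodes of the largest $\bar{\mathcal G}[i]$. For the trivial group, $t=N$ and $r=1$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 The Integrality Gap

We first show that (1) is equivalent to a coordinatewise comparison of polytopes, and to the usual approximation ratio for costs.

**Lemma 1.** *For $\alpha\ge1$, the following are equivalent.*

1. *For every $\tau\in\mathrm{CYCLE}_\varphi$ there is $\mu\in\mathcal M_\varphi$ with $\mu\le\alpha\tau$ in every coordinate.*
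2. *Inequality (1) holds for every invariant $\theta$.*
3. *For every invariant cost vector $c\ge0$, $\ \min_{\mathcal M}\langle c,\cdot\rangle\le\alpha\min_{\mathrm{CYCLE}}\langle c,\cdot\rangle$.*

*Proof.* Inequality (1) says that $z_C\le\alpha^{-1}z_M+(1-\alpha^{-1})z_L$. Comparing support functions in the invariant subspace, statement 2 is therefore equivalent to

$$\mathrm{CYCLE}_\varphi\subseteq\alpha^{-1}\mathcal M_\varphi+(1-\alpha^{-1})\,\mathrm{LOCAL}_\varphi. \tag{4}$$

This inclusion implies statement 1, because points of LOCAL are nonnegative. Conversely, suppose $\mu\le\alpha\tau$. If $\alpha=1$, normalization forces $\mu=\tau$. If $\alpha>1$, the vector $(\alpha\tau-\mu)/(\alpha-1)$ is nonnegative, invariant, and satisfies the equations of LOCAL. In both cases (4) follows.

Statement 1 clearly implies statement 3. If statement 1 fails for $\tau$, then $\alpha\tau$ lies outside the closed convex set $\mathcal M_\varphi+\{y\ge0: y\text{ invariant}\}$. An invariant functional $c$ that separates it from this set is nonnegative and violates statement 3. ∎

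**Definition 1.** (Integrality Gap) The gap $\alpha(\mathcal G,\mathbb A)$ is the least $\alpha\ge 1$ for which the statements of Lemma 1 hold.

The definition and the lemma apply equally to any invariant compact convex set between $\mathcal M$ and LOCAL in place of CYCLE.

## 4 Rounding Pseudo-Marginals

We now give a sufficient condition for statement 1 of Lemma 1.

**Definition 2.** (Separator) Let $d$ be a pseudo-metric on literals and let $0<\delta,p\le1$. A *$(\delta,p)$-separator* for $d$ is a random set $S$ of literals such that $d(a,\neg b)\ge\delta$ for all $a,b\in S$, and $\Pr[a\in S]\ge p$ for every literal $a$.

**Theorem 1.** *If $\tau\in\mathrm{LOCAL}_\varphi$ and $d_\tau$ has a $(\delta,p)$-separator, then there is $\mu\in\mathcal M_\varphi$ with $\mu\le\frac{8}{p\delta}\,\tau$.*

*Proof.* Give the step from $a$ to an adjacent literal $b$ the directed length $\tau(a,\neg b)$. By the equations of LOCAL, this equals $\frac12(\ell(a,b)+\tau(a)-\tau(b))$. The last two terms telescope along a walk, so the directed shortest-path distance is

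$$\vec d(a,b)=\tfrac12\big(d_\tau(a,b)+\tau(a)-\tau(b)\big). \tag{5}$$

It is nonnegative, obeys the triangle inequality, and satisfies $\vec d(a,b)=\vec d(\neg b,\neg a)$. For adjacent literals, $\vec d(a,\neg b)\le\tau(a,b)$.

One *round* proceeds as follows. Draw $S$, and draw $s$ uniformly from $[0,\delta/4)$. Put

$$S'=\{a\in S:\tau(a)\ge\tfrac12\},\qquad T=\{c:\vec d(S',c)\le s\},$$

where $\vec d(S',c)=\min_{a\in S'}\vec d(a,c)$.

By (5), $\vec d(a,\neg b)\ge\delta/2$ for all $a,b\in S'$. It follows that $T$ cannot contain both $c$ and $\neg c$. Otherwise there would be $a,b\in S'$ with $\vec d(a,c)\le s$ and $\vec d(c,\neg b)=\vec d(b,\neg c)\le s$, giving $\vec d(a,\neg b)<\delta/2$. So $T$ is a partial assignment. Each variable has a literal with $\tau(a)\ge\frac12$, and is therefore assigned with probability at least $p$.

Perform independent rounds, and give each variable its value from the first round that assigns it. Let $\mu$ be the marginals of the result.

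Fix adjacent literals $a,b$, and consider the first round that assigns either of their variables. If $a$ and $b$ both end up true, then in that round $T\cap\{a,\neg a,b,\neg b\}$ is a nonempty subset of $\{a,b\}$. So one of the events

$$\{a\in T,\ \neg b\notin T\},\qquad\{b\in T,\ \neg a\notin T\}$$

occurs. The first requires $\vec d(S',a)\le s<\vec d(S',a)+\tau(a,b)$, which in any given round has probability at most $4\tau(a,b)/\delta$. The second is symmetric. Both variables are still unassigned at the start of round $j$ with probability at most $(1-p)^{j-1}$, and the rounds are independent. Hence

$$\mu(a,b)\le\sum_{j\ge1}(1-p)^{j-1}\,\frac{8\tau(a,b)}{\delta}=\frac{8}{p\delta}\,\tau(a,b).$$

Summing over the two values of a neighbor gives the same bound for the node coordinates. Isolated nodes can instead be sampled directly from $\tau$. Finally, averaging $\mu$ over $\mathbb A$ preserves the bound, because $\tau$ is invariant. ∎

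## 5 General Lifting Groups

To construct a separator, we first send each literal to a nearby orbit, and then record which members of that orbit it is close to. The first step costs $\log 2t$ and the second costs $r$. Neither depends on the sizes of the orbits.

**Lemma 2.** *Let a group act on a finite set of nodes with parameters $t$ and $r$. Let $d$ be an invariant pseudo-metric on the literals with $d(a,\neg a)\ge1$ for all $a$. Then $d$ has a $(\delta,\frac18)$-separator with*

$$\delta=\frac1{64\,(r+\ln2t)}.$$

*Proof.* The literals form $2t$ orbits. Choose independently a uniformly random ordering of these orbits, a uniform $s_1\in[\frac18,\frac14)$, and a uniform $s_2\in[\frac38,\frac12)$. Let $Y(a)$ be the first orbit $Y$ with $d(a,Y)\le s_1$. It exists because the orbit of $a$ qualifies. Label $a$ by the nonempty set

$$\lambda(a)=\{y\in Y(a):d(a,y)\le s_2\}.$$

Since $2s_2<1\le d(a,\neg a)$, we always have $\lambda(a)\ne\lambda(\neg a)$.

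Call $a$ *padded* if $\lambda(b)=\lambda(a)$ whenever $d(a,b)\le\delta$. We show that each $a$ is padded with probability at least $\frac34$.

For $s\ge0$, let $m(s)\in[1,2t]$ be the number of orbits within distance $s$ of $a$. Suppose that the first orbit within distance $s_1+\delta$ of $a$ is in fact within distance $s_1-\delta$. Then $Y(b)=Y(a)$ for every $b$ with $d(a,b)\le\delta$. The probability that this supposition fails is

$$8\int_{1/8}^{1/4}\Big(1-\frac{m(s-\delta)}{m(s+\delta)}\Big)ds\le8\int_{1/8}^{1/4}\big(\ln m(s+\delta)-\ln m(s-\delta)\big)\,ds\le16\,\delta\ln2t.$$

Next, condition on the ordering and on $s_1$. The function $y\mapsto d(a,y)$ is constant on the orbits of the stabilizer of $a$, so it takes at most $r$ values on $Y(a)$. The probability that one of these values lies within $\delta$ of $s_2$ is at most $16\delta r$. If none does, then $\lambda(b)=\lambda(a)$ whenever $d(a,b)\le\delta$ and $Y(b)=Y(a)$. The total failure probability is thus at most $16\delta(r+\ln2t)=\frac14$.

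Now give each possible label an independent fair bit $\xi$, and set

$$S=\{a:\ a\text{ and }\neg a\text{ are padded},\ \xi(\lambda(a))=1,\ \xi(\lambda(\neg a))=0\}.$$

Each literal belongs to $S$ with probability at least $\frac12\cdot\frac14$. If $a,b\in S$ and $d(a,\neg b)\le\delta$, then $\lambda(a)=\lambda(\neg b)$. This is impossible, since the two labels have different bits. ∎

**Theorem 2.** *For every binary pairwise model and every group $\mathbb A$ of automorphisms of its graph,*

$$\alpha(\mathcal G,\mathbb A)\le4096\,(r+\ln2t).$$

*Proof.* For $\tau\in\mathrm{CYCLE}_\varphi$, the distance $d_\tau$ is invariant and satisfies (3). Apply Lemma 2 and Theorem 1. ∎

We have not optimized the constant.

## 6 Markov Logic Networks

Let the domain of an MLN consist of the observed constants together with a set $\mathcal D_*$ of anonymous objects. The nodes are the ground atoms, except that atoms mentioning only observed constants may have been removed as evidence. The renaming group $\mathbb G^{re}=\mathbb S(\mathcal D_*)$ acts on the nodes. We call the MLN *pairwise* if every ground formula depends on at most two atoms. Its graph and parameters are then invariant under $\mathbb G^{re}$.

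The *support* $\operatorname{supp}a$ of an atom or literal is the set of anonymous objects it mentions. Let $k$ be the largest size of a support. We assume $k\ge1$, since otherwise the group acts trivially and Theorem 2 already gives the bound of Theorem 3.

Here $r$ can be as large as $k!$, so Theorem 2 gives a bound that is independent of the domain size but far from optimal. We improve it by transferring separators from a small domain.

### 6.1 Reduction to a Small Domain

For a map $\chi:\mathcal D_*\to\mathcal D_*$, let $\chi a$ be the literal obtained by substituting $\chi(x)$ for each anonymous object $x$ in $a$. If $\chi$ is injective on $\operatorname{supp}a$, then $\chi a$ is a renaming of $a$. A *pair* of literals need not be sent to a renaming of itself, because $\chi$ may identify an object of one with an object of the other. The key observation is that such collisions cost only a factor of three.

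**Lemma 3.** *Let $|\mathcal D_*|\ge4k$, and let $d$ be a renaming-invariant pseudo-metric on literals. If $\chi$ is injective on $\operatorname{supp}a$ and injective on $\operatorname{supp}b$, then $d(\chi a,\chi b)\le3\,d(a,b)$.*

*Proof.* Put $W=\operatorname{supp}a\cup\operatorname{supp}b$ and $I=\operatorname{supp}a\cap\operatorname{supp}b$. Since $|W|\le2k$, there is an injection $\psi:W\to\mathcal D_*$ that agrees with $\chi$ on $I$ and sends $W\setminus I$ outside $\chi(W)$.

The map that equals $\chi$ on $\operatorname{supp}a$ and $\psi$ on $\operatorname{supp}b$ is well defined and injective on $W$. So $(\chi a,\psi b)$ is a renaming of $(a,b)$. Likewise, so are $(\psi a,\chi b)$ and $(\psi a,\psi b)$. Therefore

$$d(\chi a,\chi b)\le d(\chi a,\psi b)+d(\psi b,\psi a)+d(\psi a,\chi b)=3\,d(a,b).\qquad∎$$

Fix $U\subseteq\mathcal D_*$ with $|U|=\min(|\mathcal D_*|,4k^2)$. Let $d|_U$ denote the restriction of $d$ to the literals whose support lies in $U$.

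**Lemma 4.** *Let $d$ be a renaming-invariant pseudo-metric on literals. If $d|_U$ has a $(\delta,p)$-separator, then $d$ has a $(\delta/3,\,7p/8)$-separator.*

*Proof.* There is nothing to prove if $U=\mathcal D_*$, so assume $|\mathcal D_*|>4k^2$. Let $S_0$ be the separator for $d|_U$. Independently, choose a uniformly random coloring $\chi:\mathcal D_*\to U$, and put

$$S=\{a:\ \chi\text{ is injective on }\operatorname{supp}a,\ \ \chi a\in S_0\}.$$

The coloring is injective on a given support with probability at least $1-\binom k2/(4k^2)\ge\frac78$. Hence $\Pr[a\in S]\ge7p/8$. For $a,b\in S$, Lemma 3 gives

$$\delta\le d(\chi a,\neg\chi b)=d(\chi a,\chi(\neg b))\le3\,d(a,\neg b).\qquad∎$$

### 6.2 The Gap Is Logarithmic in the Lifted Graph

**Theorem 3.** *For every pairwise MLN whose nodes form $t$ renaming orbits, and for every domain size,*

$$\alpha(\mathcal G,\mathbb G^{re})=O(\log2t).$$

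*Proof.* Let $N_U$ be the number of nodes whose support lies in $U$. A node in a given orbit is determined by the list of its at most $k$ distinct anonymous objects, so $N_U\le t\,(4k^2)^k$.

Take a node with $k$ distinct anonymous objects. Replace each of the last $\lfloor k/2\rfloor$ of them by any one of the first $\lceil k/2\rceil$. The resulting nodes have different equality patterns and so lie in different orbits. Thus $t\ge\lceil k/2\rceil^{\lfloor k/2\rfloor}$, which gives $k\log2k=O(\log2t)$. Consequently

$$\log2N_U=O(\log2t). \tag{6}$$

Now let $\tau\in\mathrm{CYCLE}_\varphi$. By (3), we may apply Lemma 2 to $d_\tau|_U$ with the trivial group. This gives a $(\delta,\frac18)$-separator with $1/\delta=64(1+\ln2N_U)$. Lemma 4 transfers it to $d_\tau$, and Theorem 1 completes the proof. ∎

With $P$ predicates of arity at most $K$ and $c$ observed constants, we have $t\le P(c+K)^K$. The gap is therefore $O\big(\log2P+K\log(c+2K)\big)$, for any number of formulas and any weights.

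*Remark 1 (longer formulas).* A quantifier-free MLN has a renaming-invariant pairwise form with the same MAP value up to a known additive constant. Up to a constant, a weighted formula is a positive combination of conjunctions of literals. For $w>0$ and truth values $l_1,\dots,l_m$, we have the standard identity (see [6])

$$w\,l_1\cdots l_m=\max_{y\in\{0,1\}}w\,y\,(l_1+\dots+l_m-m+1).$$

The variables $y$ are the atoms of auxiliary predicates. Theorem 3 applies to the relaxations of this pairwise form, with $t$ counting the auxiliary orbits too. This covers, for example, the "Lovers & Smokers" model of [7] with its transitive clause.

*Remark 2 (decoding).* The proofs of Theorems 2 and 3 are algorithms. Given an optimal $\tau$, they sample a ground assignment in expected time polynomial in $N$. By the proof of Lemma 1, its expected score is at least $z_L-\alpha(z_L-z_C)$, where $\alpha$ is the bound proved. For an MLN with $|\mathcal D_*|>4k^2$, the output of each round is invariant under all renamings that preserve $\chi$. Given the coloring, it is therefore described by its values on at most $t(4k^2)^k$ classes of atoms.

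### 6.3 Beyond the Cycle Polytope

Lemma 4 also transfers the separators available for semidefinite programs. A pseudo-metric has *negative type* if it has the form $\|u_a-u_b\|^2$ for Euclidean vectors $u_a$. Let SDP be the set of $\tau\in\mathrm{LOCAL}$ for which there is a pseudo-metric $d$ of negative type on the literals such that

$$d(a,\neg a)=1\ \text{ for all }a,\qquad d(a,b)=\ell(a,b)\ \text{ for adjacent }a,b.$$

Taking $u_a$ to be the indicator function of the event $a$ shows that $\mathcal M\subseteq\mathrm{SDP}$. The triangle inequality gives $d\le d_\tau$, and hence $\mathrm{SDP}\subseteq\mathrm{CYCLE}$. This outer bound depends only on $\mathcal G$, so it can be lifted by [7, Theorem 7].

We use the following theorem of Arora, Lee and Naor [4]. There are constants $C\ge1$ and $p_0>0$ such that every $m$-point space $(X,d)$ of negative type, $m\ge2$, has a random subset $Z$ with

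$$\Pr\Big[x\in Z\ \text{ and }\ d(y,Z)\ge\frac1{C\sqrt{\log_2 m}}\Big]\ge p_0\quad\text{whenever }d(x,y)\ge1.$$

**Theorem 4.** *For every pairwise MLN whose nodes form $t$ renaming orbits, and for every domain size, the integrality gap of SDP is $O(\sqrt{\log2t})$.*

*Proof.* Let $\tau\in\mathrm{SDP}$ be invariant, with pseudo-metric $d$. The conditions on $d$ are convex, so after averaging we may assume that $d$ is renaming-invariant. Apply the cited theorem to $d|_U$, with $\delta=1/(C\sqrt{\log_22N_U})$. Then

$$\{a:\ a\in Z,\ d(\neg a,Z)\ge\delta\}$$

is a $(\delta,p_0)$-separator for $d|_U$. Lemma 4 gives a $(\delta/3,7p_0/8)$-separator for $d$. This is also a separator for $d_\tau$, since $d_\tau\ge d$. Apply Theorem 1 and (6). ∎

## 7 Lower Bounds

All our lower bounds for CYCLE come from one pseudo-marginal.

**Lemma 5.** *Suppose every odd cycle of $\mathcal G$ has length at least $g\ge1$. Suppose also that $\mathcal G$ contains a regular subgraph $H$ of positive degree whose independent sets have at most $\iota|V(H)|$ nodes. Then $\alpha(\mathcal G,\mathbb A)\ge(1-2\iota)\,g$ for every $\mathbb A$.*

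*Proof.* Give every edge the pseudo-probabilities

$$\tau_{11}=0,\qquad\tau_{00}=\frac1g,\qquad\tau_{01}=\tau_{10}=\frac12\Big(1-\frac1g\Big),$$

and give every node the corresponding marginal. This is an invariant point of LOCAL with $nocut=1/g$ on every edge.

It also satisfies (2). If $F\ne C$, one edge of $F$ and one edge of $C\setminus F$ already contribute 1. If $F=C$, the cycle is odd and the sum is $|C|/g\ge1$.

Suppose $\mu\in\mathcal M$ and $\mu\le\alpha\tau$. Since $\tau_{11}=0$, the nodes with value 1 almost surely form an independent set. As $H$ is regular, the edges of $H$ that meet this set are at most a $2\iota$ fraction of all its edges. So some edge has $\mu_{00}\ge1-2\iota$, whereas $\mu_{00}\le\alpha/g$. ∎

**Theorem 5.**

1. *There are arbitrarily large models with one node orbit, at most six edge orbits, and $\alpha=\Omega(\log N)$.*
2. *For every choice of predicates, observed constants and domain whose ground atoms form $t$ renaming orbits, some pairwise MLN has $\alpha(\mathcal G,\mathbb G^{re})=\Omega(\log2t)$.*
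3. *For every $m\ge6$ there is a model with $t=1$, $r=m+1$ and $\alpha\ge\sqrt m/6$.*

*Consequently, the worst gap among models whose parameters are at most $t$ and $r$ is $\Omega(\sqrt r+\log2t)$.*

*Proof.* **Part 1.** For each large prime $q\equiv1\pmod{20}$, Lubotzky, Phillips and Sarnak [16] construct a 6-regular Cayley graph $H_q$ on $q(q^2-1)/2$ nodes. Its girth is at least $2\log_5q$, and its least eigenvalue is at least $-2\sqrt5$. Hoffman's bound gives

$$\iota\le\frac{2\sqrt5}{6+2\sqrt5}<\frac37.$$

By Lemma 5, $\alpha\ge\frac27\log_5q$ for every group of automorphisms. The regular action of the underlying group has one node orbit and at most six edge orbits.

**Part 2.** Since $\alpha\ge1$, we may assume $t$ is large. By the prime number theorem for arithmetic progressions, we can choose $q$ as above with $\frac12t^{1/3}\le q\le t^{1/3}$. Assign the nodes of $H_q$ to distinct orbits of atoms. Join two atoms whenever their orbits are assigned to adjacent nodes.

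The resulting graph $\mathcal G$ is renaming-invariant. An odd cycle in it maps to an odd closed walk in $H_q$, so has length at least $2\log_5q$. Choosing one atom from each assigned orbit gives a copy of $H_q$. Lemma 5 now gives $\alpha=\Omega(\log t)$.

Every invariant parameter vector on $\mathcal G$ comes from a pairwise MLN. Indeed, each orbit of literals, or of adjacent pairs of literals, is the set of groundings of one formula: a literal or a conjunction of two literals, guarded by equalities and inequalities between arguments and constants.

**Part 3.** Put $j=\lceil2\sqrt m\rceil$, so that $j<m$ and $j\le3\sqrt m$. Join two points of $\{0,1\}^m$ when their Hamming distance is at least $m-j$. This graph is regular. Let $\mathbb A$ be the isometry group of the cube. It is transitive, and the orbits of a stabilizer are the $m+1$ Hamming spheres.

Take a closed walk of odd length $g$ and complement every second point. This gives a sequence from a point to its complement, in $g$ steps of Hamming length at most $j$. Hence $g\ge m/j$.

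Let $I$ be a nonempty independent set, and let $I'$ be the set of complements of its members. Any two points of $I$ are at distance less than $m-j$, so $I$ and $I'$ are at distance more than $j$. The function $f=\operatorname{dist}(\cdot,I)$ is zero on $I$ and exceeds $j$ on $I'$. Thus either $f\le\mathbb Ef-j/2$ throughout $I$, or $f\ge\mathbb Ef+j/2$ throughout $I'$. Changing one coordinate changes $f$ by at most 1. The bounded differences inequality therefore bounds the probability of each of these deviations by $e^{-j^2/(2m)}\le e^{-2}<\frac14$. As $|I|=|I'|$, we may take $\iota=\frac14$, and Lemma 5 gives $\alpha\ge m/(2j)\ge\sqrt m/6$.

For the final assertion, take the larger of two gaps: that of part 3 with $m=r-1$, and that of a graph $H_q$ on at most $t$ nodes with the trivial group. When $r$ or $t$ is too small for these constructions, use $\alpha\ge1$ in their place. ∎

## 8 Conclusion

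We showed that, for binary pairwise models, the orbit structure that determines the cost of the lifted cycle relaxation also bounds its error. For pairwise MLNs the worst-case integrality gap is $\Theta(\log2t)$, where $t$ is the number of nodes of the lifted graph, at every domain size. For general groups the lifted graph alone gives no guarantee. The lifted graphs fixing a node, which are needed to separate the cycle constraints, do give one.

For general groups we have determined the dependence on $t$, but the dependence on $r$ only between $\sqrt r$ and $r$. By Lemma 5, the linear bound would be tight if there were vertex-transitive graphs with odd girth $g\to\infty$, independence ratio at most $\frac14$, and only $O(g)$ orbits on pairs of nodes. The examples in Theorem 5 have on the order of $g^2$ such orbits, and we do not know whether fewer are possible.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.

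[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM* 42, 1995.

[3] U. Apsel, K. Kersting, and M. Mladenov. Lifting relational MAP-LPs using cluster signatures. *AAAI*, 2014.

[4] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.* 21, 2008.

[5] F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Programming* 36, 1986.

[6] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Appl. Math.* 123, 2002.

[7] H. H. Bui, T. N. Huynh, and S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013. arXiv:1309.6822.

[8] H. H. Bui, T. N. Huynh, and D. Sontag. Lifted tree-reweighted variational inference. *UAI*, 2014.

[9] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.

[10] M. Charikar. On semidefinite programming relaxations for graph coloring and vertex cover. *SODA*, 2002.

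[11] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM* 47, 2000.

[12] P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.* 25, 1996.

[14] P. Klein, S. Plotkin, S. Rao, and É. Tardos. Approximation algorithms for Steiner and directed multicuts. *J. Algorithms* 22, 1997.

[15] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. Relational marginal problems: theory and estimation. *AAAI*, 2018.

[16] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

[17] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9, 2007.

[18] M. Mladenov, A. Globerson, and K. Kersting. Efficient lifting of MAP LP relaxations using $k$-locality. *AISTATS*, 2014.

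[19] S. Poljak and Z. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. *Oper. Res. Lett.* 16, 1994.

[20] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning* 62, 2006.

[21] D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. *NIPS*, 2007.

[22] G. Stamoulis. Integrality gap bounds for the Goemans–Linial SDP on finite abelian Cayley graphs. arXiv:2609.05368, 2026.

[23] A. Weller, M. Rowland, and D. Sontag. Tightness of LP relaxations for almost balanced models. *AISTATS*, 2016.
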